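\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\given}{\,\vert\,}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{A factorial moment proof of second-order equivalence\\ for underreported endemic-epidemic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bracher and Held showed that an underreported endemic-epidemic process shares its mean and autocovariances with another process of this class, observed with any prescribed higher reporting probability. They also determined the direction in which each parameter moves. We give a short, self-contained proof of this theorem. When the second factorial moment is used in place of the variance, the matching conditions become two monotone scalar equations, and only the first contains the reporting probability. Existence, uniqueness, non-negativity and monotonicity then follow in one step, without solving a quadratic equation or taking a derivative. The known closed forms are recovered afterwards. The same factorial moment identity covers time-varying parameters and reporting probabilities.
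\end{abstract}

\section{Introduction}

Surveillance systems record only a fraction of the cases of an infectious disease. If each case is recorded independently with probability $\pi$, the reported series has a lower mean and weaker autocorrelations than the true one. This matters for the endemic-epidemic (EE) models of \citet{Held2005}, in which the effective reproductive number is inferred from serial dependence.

Several authors have studied what such data can reveal. For linear time series it is classical that an autoregression observed with noise is an ARMA process \citep{Granger1976,Staudenmayer2005}. For a birth-death-immigration process, \citet{ODea2019} pointed out that the normalised second factorial moment and the decay time of reported counts are insensitive to the reporting probability. \citet{Slater2025} quantified the effect of ignoring underreporting in a first-order Poisson autoregression, where $\pi$ is identifiable. The central result for negative binomial EE models is due to \citet[Section 2.4]{Bracher2021}. It says that the reporting probability can be raised to any level, and the other parameters adjusted monotonically, without changing the first two moments of the reported process. Their approximate likelihood and their bias analysis both rest on it.

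The only earlier proof we know of is theirs. It starts from the closed-form moments of \citet{Zhu2011} and solves four matching equations. This gives the autoregressive parameter as a radical, and the overdispersion parameter as a rational function of that radical. Non-negativity of the solutions is then verified, and monotonicity is obtained from their derivatives with respect to the reporting probability. (This summary follows the account of their Web Appendix B given in their main text. We did not have access to the Web Appendices.)

The contribution of this note is a proof in which the sign checks and the derivatives are not needed. It combines the invariance of normalised factorial moments under thinning, as used by \citet{ODea2019}, with the negative binomial identity
\[
\E\{X_t(X_t-1)\}=(1+\psi)\E(\lambda_t^2),
\]
where $\lambda_t$ is the conditional mean and $\psi$ the overdispersion parameter. After division by the squared mean, the left-hand side is the same in all equivalent models. A model with a weaker autoregression has a relatively less variable $\lambda_t$, and must therefore have a larger $\psi$. The only other tool is the familiar martingale difference form of the model \citep{Ferland2006,Zhu2011}. Every moment formula we use is derived below.

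Section~\ref{sec:methodology} characterises the moments of an EE process by two equations and deduces the theorem. Section~\ref{sec:inference} notes two consequences for inference, and Section~\ref{sec:discussion} discusses the scope of the argument. The supporting derivations are in Appendix~\ref{app:stationary}, and the time-varying case is proved in Appendix~\ref{app:varying}.

\section{Methodology}
\label{sec:methodology}

\subsection{Model definition}

An \emph{EE process} with parameters $\nu,\psi>0$ and $\phi,\kappa\ge0$ is defined by
\begin{equation}
X_t\given X_{t-1},\dots,X_1,\lambda_1\sim\text{NegBin}(\lambda_t,\psi),\qquad
\lambda_{t+1}=\nu+\phi X_t+\kappa\lambda_t .
\label{eq:model}
\end{equation}
The conditional mean is $\lambda_t$, the conditional variance is $\lambda_t+\psi\lambda_t^2$, and $\lambda_1$ is a positive random variable with finite variance. The effective reproductive number is $R_{\text{eff}}=\phi/(1-\kappa)$. Given the whole latent process, the reported counts $\tilde X_t$ are independent and $\text{Bin}(X_t,\pi)$ distributed, where $0<\pi\le1$.

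Two processes are \emph{second-order equivalent} if their means, variances and autocovariances agree. Throughout, \emph{stationary} means second-order stationary, and
\[
\xi=\phi+\kappa,\qquad a=1-\xi^2 .
\]
The law of $\lambda_1$ can be chosen to make $\{X_t\}$ stationary exactly when $\xi^2+\psi\phi^2<1$, and the mean is then $\mu=\nu/(1-\xi)$; see \citet{Zhu2011} or Appendix~\ref{app:recursions}.

\subsection{Normalised marginal moments}
\label{subsec:moments}

We describe a stationary EE process by its mean $\mu$, the decay factor $\xi$, and two constants $C$ and $F$ given by
\begin{equation}
\frac{\Cov(X_t,X_{t+d})}{\mu^2}=C\xi^{d-1}\quad(d\ge1),\qquad
\frac{\E\{X_t(X_t-1)\}}{\mu^2}=F .
\label{eq:CF}
\end{equation}
These also determine the variance, which is $\mu^2(F-1+1/\mu)$. Given the latent process, $\tilde X_t$, $\tilde X_t\tilde X_{t+d}$ and $\tilde X_t(\tilde X_t-1)$ have expectations $\pi X_t$, $\pi^2X_tX_{t+d}$ and $\pi^2X_t(X_t-1)$. Hence \emph{underreporting replaces $\mu$ by $\tilde\mu=\pi\mu$ and leaves $\xi$, $C$ and $F$ unchanged.}

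For $0<\xi<1$, the link between these moments and the parameters involves the functions
\begin{equation}
g(x)=\frac{x}{a+\xi x},\qquad
h(x)=\frac{x(a+\xi x)}{a+x^2}=\xi-\frac{a(\xi-x)}{a+x^2},\qquad 0\le x\le\xi .
\label{eq:gh}
\end{equation}
Both are continuous and increase strictly from $0$ to $\xi$. For $g$ this follows from $1/g(x)=\xi+a/x$. For $h$, the last fraction in \eqref{eq:gh} has a non-negative, decreasing numerator and a positive, increasing denominator.

\begin{lemma}
Let $0<\phi\le\xi<1$, let $\mu,\psi,C>0$ and let $F>1$. The EE model with parameters $\nu=(1-\xi)\mu$, $\phi$, $\kappa=\xi-\phi$ and $\psi$ has a stationary version satisfying \eqref{eq:CF} if and only if
\begin{equation}
h(\phi)=\frac{C}{F-1+1/\mu}\qquad\text{and}\qquad 1+\psi=\frac{F}{1+Cg(\phi)} .
\label{eq:characterisation}
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:lemma}, amounts to solving two linear equations. The first condition is the known formula for the lag-one autocorrelation. The second is the factorial moment identity, since $Cg(\phi)$ turns out to be $\Var(\lambda_t)/\mu^2$.

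\subsection{Second-order equivalent models}
\label{subsec:equivalence}

Write $\tilde\sigma^2$ and $\tilde\eta$ for the variance and the lag-one autocorrelation of $\{\tilde X_t\}$. In the notation of \citet{Bracher2021}, $\tilde\eta=\tilde\tau\eta$.

\begin{theorem}[Bracher and Held]
\label{thm:main}
Let $\{X_t\}$ be a stationary EE process with parameters $\nu,\phi,\kappa,\psi$, reported with probability $\pi$. For every $\pi_Y\in(\pi,1]$ there is a stationary EE process $\{Y_t\}$, with $\nu_Y,\psi_Y>0$ and $\phi_Y,\kappa_Y\ge0$, which has the following properties.
\begin{enumerate}
\item[(a)] When reported with probability $\pi_Y$, it is second-order equivalent to $\{\tilde X_t\}$.
\item[(b)] As $\pi_Y$ increases from $\pi$, the quantities $\nu_Y$, $\phi_Y$ and $\phi_Y/(1-\kappa_Y)$ decrease from $\nu$, $\phi$ and $R_{\text{\upshape eff}}$, while $\kappa_Y$ and $\psi_Y$ increase from $\kappa$ and $\psi$. If $\phi>0$, the parameters are uniquely determined and all five functions are strictly monotone.
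\item[(c)] With $\tilde\tau_Y=1-(1-\pi_Y)\tilde\mu/\tilde\sigma^2$, the parameters are $\nu_Y=\pi\nu/\pi_Y$, $\kappa_Y=\xi-\phi_Y$,
\begin{align}
\phi_Y&=\frac{\sqrt{\tilde\tau_Y^2a^2+4(\tilde\tau_Y\xi-\tilde\eta)\tilde\eta a}-\tilde\tau_Ya}{2(\tilde\tau_Y\xi-\tilde\eta)},\label{eq:phiY}\\
\psi_Y&=\frac{a\tilde\tau_Y\tilde\sigma^2-\pi_Y\tilde\mu(a+\phi_Y^2)}{\phi_Y^2\tilde\tau_Y\tilde\sigma^2+\tilde\mu^2(a+\phi_Y^2)},\label{eq:psiY}
\end{align}
where \eqref{eq:phiY} is read as $0$ if $\xi=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Suppose that $\phi>0$, so that $C>0$ and $F>1$ (Appendix~\ref{app:recursions}). By the invariance in Section~\ref{subsec:moments}, (a) holds exactly when $\{Y_t\}$ has mean $\tilde\mu/\pi_Y$ and the same $\xi$, $C$ and $F$ as $\{X_t\}$. By the Lemma, this means that $\nu_Y=\pi\nu/\pi_Y$, $\kappa_Y=\xi-\phi_Y$ and
\begin{equation}
\boxed{\ h(\phi_Y)=\frac{C}{F-1+\pi_Y/\tilde\mu},\qquad 1+\psi_Y=\frac{F}{1+Cg(\phi_Y)} .\ }
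\label{eq:matching}
\end{equation}
At $\pi_Y=\pi$ these equations are solved by $\phi$ and $\psi$. As $\pi_Y$ increases, the right-hand side of the first equation decreases strictly from $h(\phi)$ and stays positive. That equation therefore has a unique solution in $[0,\xi]$, which lies in $(0,\phi)$ and decreases strictly. It follows that $\kappa_Y$ increases strictly from $\kappa\ge0$ and, by the second equation, that $\psi_Y$ increases strictly from $\psi>0$. The parameters are thus admissible, and the Lemma supplies the stationary process $\{Y_t\}$. Finally, $\phi_Y/(1-\kappa_Y)=\phi_Y/(1-\xi+\phi_Y)$ decreases with $\phi_Y$.

If $\phi=0$, then $\lambda_t=\mu$ almost surely, so $C=0$ and $F=1+\psi$. The same is true of the process with parameters $\pi\nu/\pi_Y$, $0$, $\kappa$, $\psi$ and constant conditional mean $\tilde\mu/\pi_Y$, which we take as $\{Y_t\}$.
\end{proof}

Part (c) is a rewriting of \eqref{eq:matching}, carried out in Appendix~\ref{app:closed}. Nothing else depends on it.

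\subsection{Time-varying parameters}

For seasonal data, \citet{Bracher2021} extend the equivalence to time-varying models. Let $\psi$ in \eqref{eq:model} be replaced by $\psi_t>0$, and let $\lambda_t=\nu_t+\phi_tX_{t-1}+\kappa_t\lambda_{t-1}$ with deterministic $\nu_t>0$ and $\phi_t,\kappa_t\ge0$. No stationarity is assumed.

\begin{theorem}
\label{thm:varying}
Let $\{X_t\}$ be such a process and let $0<\pi_t\le\pi_{Y,t}\le1$. There is a process $\{Y_t\}$ of the same form, with
\[
\nu_{Y,t}=\pi_t\nu_t/\pi_{Y,t},\qquad \phi_{Y,t}\ge0,\qquad \kappa_{Y,t}\ge0,\qquad \psi_{Y,t}\ge\psi_t,
\]
such that $\{Y_t\}$ reported with probabilities $\pi_{Y,t}$ is second-order equivalent to $\{X_t\}$ reported with probabilities $\pi_t$.
\end{theorem}

Appendix~\ref{app:varying} constructs the parameters by a forward recursion. The bound on $\psi_{Y,t}$ again comes from the factorial moment identity.

\section{Inference}
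\label{sec:inference}

\subsection{Ignoring underreporting}

Taking $\pi_Y=1$ in \eqref{eq:matching} gives the fully observed model with the moments of the reported data. For $\pi<1$ and $\phi>0$, this model has a smaller reproductive number and a longer mean serial interval $1/(1-\kappa_Y)$ than the true one. As an illustration, the simulation setting $(\nu,\phi,\kappa,\psi)=(15,0.4,0.3,0.1)$ of \citet{Bracher2021} has $C\approx0.0768$ and $F\approx1.1428$. With $\pi=0.1$ the matching parameters are approximately $(1.5,0.190,0.510,0.117)$, and the reproductive number drops from $0.57$ to $0.39$.

\subsection{Lowering the reporting probability}

Correcting a fitted model for underreporting requires $\pi_Y<\pi$, and \citet[Section 3.3]{Bracher2021} note that negative parameters can then occur. Since \eqref{eq:matching} is necessary as well as sufficient, it shows when this happens. For $\phi>0$ put
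\[
x_0=\sup\{x\in(0,\xi]:Cg(x)<F-1\},\qquad \pi_0=\tilde\mu\{C/h(x_0)-F+1\}.
\]
The constraints $\kappa_Y\ge0$ and $\psi_Y>0$ both hold if $0<\phi_Y<x_0$, and one of them fails if $\phi_Y>x_0$. As $h$ is increasing, an equivalent model with reporting probability $\pi_Y\in(0,1]$ exists if $\pi_Y>\pi_0$ and does not exist if $\pi_Y<\pi_0$.

\section{Discussion}
\label{sec:discussion}

The simplification comes from the choice of moments. In \eqref{eq:psiY} the reporting probability enters directly, through $\tilde\tau_Y$, and through the radical \eqref{eq:phiY}, so that neither the sign nor the monotonicity of $\psi_Y$ is apparent. In \eqref{eq:matching} it occurs once. Monotonicity can be read off, and non-negativity follows because the parameters start from admissible values.

The results concern population moments. They say nothing about the accuracy of the likelihood approximation of \citet{Bracher2021} or the limits of misspecified maximum likelihood estimators, which those authors assess by simulation. Their separate result on temporal aggregation is not treated here.

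\appendix

\section{Derivations for time-constant parameters}
\label{app:stationary}

\subsection{Moment recursions}
\label{app:recursions}

Put $\varepsilon_t=X_t-\lambda_t$. Then $\varepsilon_t$ has mean zero given the past, and
\[
\lambda_{t+1}=\nu+\xi\lambda_t+\phi\varepsilon_t .
\]
Let $\mu_t=\E(\lambda_t)=\E(X_t)$, $v_t=\Var(\lambda_t)$ and $s_t=\Var(\varepsilon_t)=\mu_t+\psi(\mu_t^2+v_t)>0$. All are finite by induction. Since $\varepsilon_t$ is uncorrelated with $\lambda_t$ and with earlier counts,
\begin{align}
\mu_{t+1}&=\nu+\xi\mu_t, & v_{t+1}&=\xi^2v_t+\phi^2s_t,\label{eq:recursion}\\
\Var(X_t)&=v_t+s_t, & \Cov(X_t,X_{t+d})&=\Cov(X_t,\lambda_{t+d})=(\xi v_t+\phi s_t)\xi^{d-1}.\label{eq:covariance}
\end{align}
Given the past, $X_t(X_t-1)$ has expectation $(\lambda_t+\psi\lambda_t^2)+\lambda_t^2-\lambda_t=(1+\psi)\lambda_t^2$. Thus
\begin{equation}
\E\{X_t(X_t-1)\}=(1+\psi)(\mu_t^2+v_t).
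\label{eq:factorial}
\end{equation}

By \eqref{eq:covariance} and \eqref{eq:factorial}, the process is stationary exactly when $(\mu_t,v_t)$ is a constant $(\mu,v)$. By \eqref{eq:recursion}, this means $(1-\xi)\mu=\nu$ and $(a-\psi\phi^2)v=\phi^2(\mu+\psi\mu^2)$. A solution with $\mu>0$ and $v\ge0$ exists if and only if $\xi^2+\psi\phi^2<1$. In that case \eqref{eq:CF} holds with $F\ge1+\psi>1$. If $\phi>0$ then $C>0$, and if $\phi=0$ then $v=C=0$.

\subsection{Proof of the Lemma}
\label{app:lemma}

The two linear equations
\begin{equation}
av=\phi^2s,\qquad \xi v+\phi s=\mu^2C
\label{eq:linear}
\end{equation}
have a unique solution $(v,s)$. Substituting $s=av/\phi^2$ shows that it satisfies
\begin{equation}
v=\mu^2Cg(\phi)>0,\qquad v+s=\mu^2C/h(\phi).
\label{eq:solution}
\end{equation}

If the process is stationary and satisfies \eqref{eq:CF}, then its mean is $\mu$, and $(v_t,s_t)$ solves \eqref{eq:linear} by \eqref{eq:recursion} and \eqref{eq:covariance}. Inserting \eqref{eq:solution} into $v+s=\Var(X_t)=\mu^2(F-1+1/\mu)$ and into \eqref{eq:factorial} gives the two conditions \eqref{eq:characterisation}.

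Conversely, assume \eqref{eq:characterisation}, and let $\lambda_1$ be any positive variable with mean $\mu$ and variance $v$, for instance a gamma variable. Suppose that $(\mu_t,v_t)=(\mu,v)$. The second condition and \eqref{eq:factorial} give $\E\{X_t(X_t-1)\}=\mu^2F$. The first condition then gives $\Var(X_t)=\mu^2(F-1+1/\mu)=v+s$, so that $s_t=s$. Now \eqref{eq:recursion} and \eqref{eq:linear} yield $(\mu_{t+1},v_{t+1})=(\mu,v)$. By induction the process is stationary, and by \eqref{eq:covariance} and \eqref{eq:linear} its autocovariances are $\mu^2C\xi^{d-1}$. \qed

\subsection{Closed forms}
\label{app:closed}

We have $\tilde\mu^2C=\tilde\eta\tilde\sigma^2$ and $\tilde\mu^2(F-1+\pi_Y/\tilde\mu)=\tilde\sigma^2-(1-\pi_Y)\tilde\mu=\tilde\tau_Y\tilde\sigma^2$. For $\phi>0$ the first equation in \eqref{eq:matching} therefore reads $h(\phi_Y)=\tilde\eta/\tilde\tau_Y$, that is,
\[
(\tilde\tau_Y\xi-\tilde\eta)\phi_Y^2+\tilde\tau_Ya\,\phi_Y-\tilde\eta a=0 .
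\]
The leading coefficient is positive because $h(\phi_Y)<\xi$, so the only positive root is \eqref{eq:phiY}. For $\phi=0$ we have $\tilde\eta=0$, and \eqref{eq:phiY} gives $\phi_Y=0$ as required.

In both cases $Y_t$ has mean $\mu_Y=\tilde\mu/\pi_Y$ and variance $v_Y+s_Y=\tilde\tau_Y\tilde\sigma^2/\pi_Y^2$. By \eqref{eq:recursion}, the two summands are in the ratio $\phi_Y^2:a$. Inserting them into $\psi_Y=(s_Y-\mu_Y)/(v_Y+\mu_Y^2)$ gives \eqref{eq:psiY}. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Derivations for time-varying parameters}
\label{app:varying}

Put $\xi_t=\phi_t+\kappa_t$. The derivation of \eqref{eq:recursion}--\eqref{eq:factorial} is unchanged, except that $\nu,\phi,\xi$ carry the index $t+1$, $\psi$ carries the index $t$, and $\xi^{d-1}$ becomes $\xi_{t+2}\cdots\xi_{t+d}$. Let $p_t=\pi_t/\pi_{Y,t}\le1$. By the thinning calculation in Section~\ref{subsec:moments}, it suffices to construct $\{Y_t\}$ whose means, second factorial moments and lag-$d$ covariances ($d\ge1$) are those of $\{X_t\}$ multiplied by $p_t$, $p_t^2$ and $p_tp_{t+d}$, respectively.

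Set $b_t=(1/p_t-1)\mu_t\ge0$ and $e_1=0$, and define
\[
s'_t=s_t+e_t+b_t,\qquad
\phi'_{t+1}=\frac{\xi_{t+1}e_t+\phi_{t+1}s_t}{s'_t},\qquad
e_{t+1}=\xi_{t+1}^2e_t+\phi_{t+1}^2s_t-(\phi'_{t+1})^2s'_t .
\]
This is the recursion of \citet{Kalman1960} for predicting $\lambda_t$ when the counts carry additional noise of variance $b_t$, although no filtering theory is needed. If $e_t\ge0$, then $s'_t>0$ and $0\le\phi'_{t+1}\le\xi_{t+1}$, and expanding the squares shows that
\[
e_{t+1}=(\xi_{t+1}-\phi'_{t+1})^2e_t+(\phi_{t+1}-\phi'_{t+1})^2s_t+(\phi'_{t+1})^2b_t\ge0 .
\]
These inequalities therefore hold for all $t$. The differences $v'_t=v_t-e_t$ satisfy $v'_1=v_1$ and
\begin{equation}
v'_{t+1}=\xi_{t+1}^2v'_t+(\phi'_{t+1})^2s'_t,\qquad
\xi_{t+1}v'_t+\phi'_{t+1}s'_t=\xi_{t+1}v_t+\phi_{t+1}s_t .
\label{eq:primed}
\end{equation}
In particular $0\le v'_t\le v_t$. Define $\{Y_t\}$ by $\lambda_{Y,1}=p_1\lambda_1$, $\nu_{Y,t}=p_t\nu_t$ and
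\[
\phi_{Y,t}=\frac{p_t}{p_{t-1}}\phi'_t,\qquad
\kappa_{Y,t}=\frac{p_t}{p_{t-1}}(\xi_t-\phi'_t),\qquad
1+\psi_{Y,t}=(1+\psi_t)\frac{\mu_t^2+v_t}{\mu_t^2+v'_t}.
\]
These parameters satisfy the inequalities in Theorem~\ref{thm:varying}.

Suppose that $\lambda_{Y,t}$ has mean $p_t\mu_t$ and variance $p_t^2v'_t$, as it does for $t=1$. By \eqref{eq:factorial}, $\E\{Y_t(Y_t-1)\}=p_t^2\E\{X_t(X_t-1)\}$. Hence $\Var(Y_t)=p_t^2(v_t+s_t+b_t)$ and $\Var(Y_t-\lambda_{Y,t})=p_t^2s'_t$. Equation \eqref{eq:recursion} and the first identity in \eqref{eq:primed} now give the induction hypothesis at time $t+1$. The means and factorial moments are thus as required. Finally, \eqref{eq:covariance} and the second identity in \eqref{eq:primed} give
\[
\Cov(Y_t,Y_{t+d})=p_tp_{t+1}(\xi_{t+1}v'_t+\phi'_{t+1}s'_t)\prod_{j=t+2}^{t+d}\frac{p_j}{p_{j-1}}\xi_j=p_tp_{t+d}\Cov(X_t,X_{t+d}),
\]
which proves Theorem~\ref{thm:varying}. \qed

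\end{document}
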